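# CONVEX PROGRAMMING VIA AN EXACT PENALTY FUNCTION: THE COST OF THE CONSTRAINTS IS ADDITIVE

Claude

*Autonomous unpublished manuscript*

We show that $m$ smooth convex constraints add to the first-order cost of a minimization, up to logarithmic factors, instead of multiplying it. One evaluation supplies all function values at a point, the gradient of the objective, and one linear combination of the constraint gradients. For convex data with a known smoothness constant $L$, on a convex set of known radius $R$, a deterministic method minimizes the exact penalty function to within $\epsilon$ in
$$O\big(\sqrt{LR^2\log(2m)/\epsilon}+m\Lambda^2\big)$$
evaluations. Here $\Lambda$ is logarithmic in $m$, $1/\epsilon$ and the size of the data. In high dimension no deterministic method improves on this by more than logarithmic factors. Only evaluations are counted, and auxiliary convex problems are solved exactly.

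*Key words:* Convex Programming, Exact Penalty Methods, Evaluation Complexity, Quasi-Newton Updates.

## 1. Introduction

We consider the convex program
$$\begin{aligned}&\underset{x\in X}{\text{minimize}}\quad f(x),\\ &\text{subject to}\quad \phi_i(x)\ge 0,\quad i=1,\dots,m.\end{aligned}\tag{1.1}$$
The functions $f$ and $-\phi_i$ are convex on $\mathbf R^n$, and their gradients have Lipschitz constants $L_0>0$ and $L_i>0$. The set $X$ is known, compact and convex, and lies within distance $R$ of a starting point $x^0\in X$.

An *evaluation* at $(x,v)\in\mathbf R^n\times\mathbf R^m$ returns $f(x)$, $\nabla f(x)$, all the $\phi_i(x)$, and the single vector $\sum_i v_i\nabla\phi_i(x)$. This is the information used by first-order penalty and Lagrangian methods. Reverse differentiation supplies it at a small multiple of the cost of the function values [6]. A full Jacobian counts as $m$ evaluations.

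Without constraints, accuracy $\epsilon$ costs order $\epsilon^{-1/2}$ evaluations. With linear constraints it costs $O(m+\epsilon^{-1/2})$, since the Jacobian is needed only once. For nonlinear constraints the best bounds known to us are of two kinds.

- *Products.* Nesterov's minimax method [13, Section 2.3] and the method of Zhang and Lan [17] use $O(\epsilon^{-1/2})$ Jacobians, hence $O(m\epsilon^{-1/2})$ evaluations. Xu [16] obtains this order, with logarithmic factors, by dual cutting planes.
- *Slower rates.* Primal–dual methods such as [11] use $O(\epsilon^{-1})$ evaluations, with a constant proportional to a norm of the Jacobian. Under a spectral norm bound this rate is optimal when $m$ is of order $\epsilon^{-1}$ or more [14].

Two related results concern other settings. Karmarkar, O'Carroll and Sidford [9, 10] obtain order $\epsilon^{-2/3}$, up to logarithms, for several classes of bilinear games. Carmon et al. [3] minimize a maximum of smooth functions when each function is charged separately.

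We prove that the sum $m+\epsilon^{-1/2}$ is attainable for nonlinear convex constraints too, up to logarithmic factors (Theorem 1), and that it is optimal for deterministic methods (Theorem 2). When $m$ is of order $\epsilon^{-1/2}$, both kinds of bound above are of order $\epsilon^{-1}$, and ours is essentially the square root of that. No linear independence or strict complementarity is assumed. To pass from the penalty function to (1.1) we need only the existence of a multiplier.

Sections 2–4 describe the method. Section 5 contains its analysis and Section 6 the lower bound.

## 2. Motivation

Coleman and Conn [4] minimize the exact penalty function
$$p(x)=f(x)+\frac1\mu\sum_{i=1}^m\max(0,-\phi_i(x)).\tag{2.1}$$
Their pseudo-gradient, which combines the objective with the clearly violated constraints, is one evaluation. They also need a matrix of nearly active constraint gradients. Its columns are retained for linear constraints and recomputed at every iteration for nonlinear ones [4, Section 4.1]. We ask whether this recomputation is necessary.

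It is convenient to treat the more general function
$$p(x)=\max_{y\in Y}\mathcal L(x,y),\qquad \mathcal L(x,y)=f(x)+y^{\mathrm T}c(x).\tag{2.2}$$
Here $f,c_1,\dots,c_m$ are convex with $L$-Lipschitz gradients, and $Y$ is a compact convex set with
$$[0,1/(2m)]^m\subseteq Y\subseteq\Big\{y\ge0\ \Big|\ \sum_i y_i\le1\Big\}.\tag{2.3}$$
To obtain (2.1), put $S=\sum_{i=1}^mL_i$ and $\pi_i=1/(2m)+L_i/(2S)$, and take
$$c_i=-\phi_i/(\mu\pi_i),\qquad Y=\prod_i[0,\pi_i],\qquad L=\max(L_0,2S/\mu).$$
The penalty function
$$p(x)=f(x)+\frac1\mu\max(0,-\phi_1(x),\dots,-\phi_m(x))\tag{2.4}$$
corresponds to $c_i=-\phi_i/\mu$, the largest $Y$ allowed by (2.3), and $L=\max(L_0,\max_{i\ge1}L_i/\mu)$.

We write $J(x)$ for the $m\times n$ Jacobian of $c$, $x^*$ for a minimizer of $p$ on $X$, and $p^*=p(x^*)$. Unmarked norms are Euclidean.

### 2.1. The Jacobian at the solution

Smooth convex functions satisfy [13, Theorem 2.1.5]
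$$\|\nabla c_i(u)-\nabla c_i(x^*)\|^2\le 2L\,D_i(u),\tag{2.5}$$
where
$$D_i(u)=c_i(x^*)-c_i(u)-\nabla c_i(u)^{\mathrm T}(x^*-u).$$
A convergence proof that uses convexity of $\mathcal L(\cdot,y)$ between an iterate $u$ and $x^*$ normally discards the term $\sum_iy_iD_i(u)$. We retain it. By (2.5), it shows that the *fixed* matrix $J(x^*)$ is, on average over the run, a good approximation to the current Jacobian, provided that the rows are weighted by the current multipliers. Inequality (2.5) plays a related part in variance reduction [8].

A method therefore has only one unknown matrix with $m$ rows to learn, as it would if the constraints were linear. The rest of the construction turns this observation into a bound.

### 2.2. Stages

We accelerate by contraction, following Doikov and Nesterov [5]. Let $0=A_0<A_1<\dots<A_T$ and $a_k=A_k-A_{k-1}$. During stage $k$, put
$$u(z)=\frac{A_{k-1}x^{k-1}+a_kz}{A_k},\qquad \hat c(z)=\frac{A_k\,c(u(z))-A_{k-1}\,c(x^{k-1})}{a_k},$$
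and define $\hat f$ from $f$ in the same way. These functions are convex, and the Jacobian of $\hat c$ at $z$ is $J(u(z))$. For $w=(z,y)$ let
$$g(z,y)=\nabla_x\mathcal L(u(z),y),\qquad F(w)=\big(g(z,y),\,-\hat c(z)\big).$$
Stage $k$ consists of steps along $-F$ whose stepsizes add up to $a_k$.

### 2.3. The dual estimates, $y$

The multipliers stay in $Y_+=\{y\in Y\mid y>0\}$. We measure their changes by
$$V(y',y)=\sum_i\Big(y_i'\log\frac{y_i'}{y_i}-y_i'+y_i\Big)+\beta\sum_i\Big(\frac{y_i'}{y_i}-1-\log\frac{y_i'}{y_i}\Big).$$
The entropy term produces the row weights needed in Section 2.1. The small barrier term keeps those weights stable during a step. This combination comes from online learning [2]. We also put
$$W(w',w)=\tfrac12\|z'-z\|^2+\tau V(y',y),\qquad \|v\|_y^2=\sum_i v_i^2/y_i .$$
The constants $\beta$ and $\tau$ are fixed in Section 3.

### 2.4. The trial step and its correction

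Let $B$ approximate the Jacobian. The *trial* from $w=(z,y)$ with stepsize $t$ is the saddle point $\tilde w=(\tilde z,\tilde y)$ of
$$\min_{z'\in X}\max_{y'\in Y_+}\ t\big[g(z,y)^{\mathrm T}z'+\hat c(z)^{\mathrm T}y'+(y'-y)^{\mathrm T}B(z'-z)\big]+\tfrac12\|z'-z\|^2-\tau V(y',y).\tag{2.6}$$
Write $s=\tilde z-z$, $d=\tilde y-y$ and $\delta(t)=W(\tilde w,w)$. One evaluation gives the prediction errors
$$\rho=g(\tilde z,\tilde y)-g(z,y)-B^{\mathrm T}d,\qquad \eta=\hat c(\tilde z)-\hat c(z)-Bs .$$
With $\circ$ denoting the componentwise product, the trial is *accepted* if
$$t\|\rho\|\le\tfrac14\big(\|s\|+\sqrt\tau\,\|d\|_y\big),\tag{2.7a}$$
$$t\|y\circ\eta\|_y\le\tfrac14\sqrt\tau\,\|s\|.\tag{2.7b}$$
An accepted trial is followed by the correction
$$w^+=\underset{w'\in X\times Y_+}{\arg\min}\ \big\{tF(\tilde w)^{\mathrm T}w'+W(w',w)\big\}.\tag{2.8}$$
Like the vertical step of [4], it uses the constraint values at the trial point without a new Jacobian.

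A rejected trial has a *witness* $v$. It is $d$ if (2.7a) fails, and $y\circ\eta$ otherwise.

Equations (2.6) and (2.8) form a mirror-prox step [11] in which the model $B$ is treated exactly. We take three ideas from [9, 10]: such a step either succeeds or improves the model, errors are measured in a stable local norm, and some steps are charged to their movement. In those papers the matrix is constant.

### 2.5. Updating $B$

Let $\mathcal B$ be the set of $m\times n$ matrices whose $i$th row is within $LR$ of $\nabla c_i(x^0)$ for every $i$. It is convex and contains $J(x)$ for every $x\in X$. For a positive definite $m\times m$ matrix $M$, let $\|C\|_M^2=\operatorname{trace}(C^{\mathrm T}MC)$.

Given a point $\tilde u$ and a scaled witness $q$, we set
$$B^+=\underset{C\in\mathcal B}{\arg\min}\ \big\{\|C-B\|_M^2+\|C^{\mathrm T}q-J(\tilde u)^{\mathrm T}q\|^2\big\},\qquad M^+=M+qq^{\mathrm T}.\tag{2.9}$$
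This is a least-squares relative of the adjoint Broyden update [15]. We analyze it by the determinant argument of online regression [1]. Online learning has been applied to Hessian approximations in [7].

## 3. Algorithms

Let $H\ge\max(LR^2,\epsilon)$ bound every $|c_i|$ on $X$. One admissible value is
$$H=\epsilon+LR^2+\max_i\big(|c_i(x^0)|+R\|\nabla c_i(x^0)\|\big).$$
The parameters are
$$K=\frac{LR^2}{\epsilon},\qquad \Lambda=\log\frac{4mH}{\epsilon},\qquad \Gamma=3+\log(2m),$$
$$\beta=\frac1{m\Lambda},\qquad \tau=\frac{R^2}{\Gamma},\qquad T=\big\lceil8\sqrt{\Gamma K}\,\big\rceil,\qquad A_k=\frac{3R^2}{\epsilon}\,\frac{k^2}{T^2}.\tag{3.1}$$

### 3.1. Stepsize procedure

**Algorithm 1** (given $w$, $B$, and the unused part $a>0$ of $a_k$).

*Step 1:* Evaluate $F(w)$. Let $\bar t$ be the largest number in $(0,a]$ such that $\delta(t)\le\tau\beta/6$ for all $t\in(0,\bar t\,]$.

*Step 2:* For $j=0,1,\dots$ test the trial with $t=2^{-j}\bar t$, stopping at the first one accepted.

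*Step 3:* Return $\bar t$, $j$, $t$ and $\tilde w$. If $j\ge1$, also return the witness $v$ of the last rejected trial, whose stepsize was $2t$.

### 3.2. Minimizing $p$ for a fixed $\mu$

**Algorithm 2.** Set $y^0=(1/(2m),\dots,1/(2m))$, $w=w^0=(x^0,y^0)$, $B=J(x^0)$ and $M=I/(LR)^2$. For $k=1,\dots,T$ do the following, and then return $x^T$.

*Step 1:* Set $a\leftarrow a_k$.

*Step 2:* Call Algorithm 1.

*Step 3:* If $j\ge1$, replace $B$ and $M$ by (2.9), with
$$\tilde u=u(\tilde z),\qquad q=16\sqrt{t\bar t/\tau}\ \frac{v}{\|v\|_y}.\tag{3.2}$$

*Step 4:* Set $w\leftarrow w^+$ by (2.8), and $a\leftarrow a-t$. If $a>0$, go to Step 2.

*Step 5:* Set $x^k=u(\bar z)$, where $\bar z=a_k^{-1}\sum t\tilde z$ and the sum is over the accepted trials of this stage.

We call one pass through Steps 2–4 an *iteration*. The quantities $w$, $B$ and $M$ are carried from each stage to the next.

### 3.3. Reducing $\mu$

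**Algorithm 3.** For $\mu=1,\tfrac12,\tfrac14,\dots$ apply Algorithm 2 to (2.4). Stop when the returned point satisfies $\phi_i(x)\ge-\epsilon$ for all $i$.

## 4. Implementation techniques

The bracket in (2.6) is bounded on $X\times Y$, while $V(y',y)\to\infty$ as any $y_i'\to0$. For $0\le t\le a_k$, the maximization can therefore be confined to a fixed compact convex subset of $Y_+$. Strict convexity and concavity give a unique saddle point, which by compactness depends continuously on $t$. Since $\delta(0)=0$, the number $\bar t$ exists, and
$$\bar t=a\quad\text{or}\quad\delta(\bar t)=\tau\beta/6.\tag{4.1}$$
Problems (2.8) and (2.9) likewise have unique solutions.

Once $F(w)$ is known, solving (2.6) and finding $\bar t$ require no evaluations. The algorithm uses:

- $m$ evaluations for $J(x^0)$, the only full Jacobian;
- one per stage for $c(x^{k-1})$;
- one per iteration for $F(w)$;
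- one per trial for $F(\tilde w)$;
- one per update for $J(\tilde u)^{\mathrm T}q$.

If there are $N_a$ accepted and $N_r$ rejected trials, the total is at most
$$m+T+2N_a+2N_r.\tag{4.2}$$

## 5. Convergence results

### 5.1. Definitions and assumptions

(i) The functions $f,c_1,\dots,c_m$ are convex on $\mathbf R^n$ with $L$-Lipschitz gradients, where $L>0$.

(ii) The set $X$ is compact and convex, contains $x^0$, and lies within distance $R>0$ of it. The set $Y$ is compact and convex and satisfies (2.3).

(iii) We have $\epsilon>0$, $H\ge\max(LR^2,\epsilon)$, and $|c_i|\le H$ on $X$. The parameters are those of Section 3.

These assumptions are in force throughout this section. They give $\Lambda>1$ and $\beta<1$. Put $\bar a=6R^2/(\epsilon T)$. Then (3.1) yields
$$a_k\le\bar a,\qquad L\bar a\le\tfrac34\sqrt{K/\Gamma},\qquad \frac{La_k^2}{A_k}\le\frac{12K}{T^2}\le\frac1{16}.\tag{5.1}$$
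For $y\in Y_+$ and a matrix $E$ with rows $E_i$, the Cauchy–Schwarz inequality gives
$$\|v\|\le\|v\|_1\le\|v\|_y,\qquad \|E^{\mathrm T}v\|^2\le\|v\|_y^2\sum_iy_i\|E_i\|^2.\tag{5.2}$$

### 5.2. Statements and proofs

**Lemma 1.** *Let $y,y'>0$.*

(a) *If $V(y',y)\le\beta/6$, then $y/2\le y'\le2y$ and $V(y',y)\ge\frac14\|y'-y\|_y^2$.*

(b) *If $\sum_iy_ib_i^2\le\beta$, then $b^{\mathrm T}(y'-y)-V(y',y)\le\sum_iy_ib_i^2$.*

**Proof.** (a) All terms of $V$ are nonnegative, and $r-1-\log r>1/6$ outside $[1/2,2]$. This proves the first claim. The second derivative of $\xi\log\xi$ is at least $1/(2y_i)$ on $(0,2y_i]$, which proves the second.

(b) Consider the $i$th term on the left as a function of $y_i'$. For $y_i'\le2y_i$ it is at most
$$b_i(y_i'-y_i)-\frac{(y_i'-y_i)^2}{4y_i}\le y_ib_i^2 .$$
For $y_i'\ge2y_i$ its derivative is
$$b_i-\log\frac{y_i'}{y_i}-\beta\Big(\frac1{y_i}-\frac1{y_i'}\Big)\le b_i-\frac12-\frac{\beta}{2y_i}\le b_i-\sqrt{\beta/y_i}\le0 .$$
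The same bound therefore holds there. ∎

Every trial tested by Algorithm 1 has $\delta=\delta(t)\le\tau\beta/6$. By Lemma 1(a), it satisfies
$$y/2\le\tilde y\le2y,\qquad \|s\|^2\le\tau\beta/3\le\tau,\qquad \delta\ge\tfrac12\|s\|^2+\tfrac\tau4\|d\|_y^2.\tag{5.3}$$

**Lemma 2.** *Assume that a trial of Algorithm 1 is accepted. Then, for every $w'\in X\times Y_+$,*
$$tF(\tilde w)^{\mathrm T}(\tilde w-w')+\tfrac12\delta\le W(w',w)-W(w',w^+).\tag{5.4}$$

**Proof.** Let $\hat F=F(w)+(B^{\mathrm T}d,-Bs)$, so that $F(\tilde w)-\hat F=(\rho,-\eta)$. The optimality conditions for (2.6) and (2.8), with the three-point identity for the Bregman distance $W$, give
$$t\hat F^{\mathrm T}(\tilde w-w^+)\le W(w^+,w)-W(w^+,\tilde w)-\delta,$$
$$tF(\tilde w)^{\mathrm T}(w^+-w')\le W(w',w)-W(w',w^+)-W(w^+,w).$$
Adding them, we find
$$tF(\tilde w)^{\mathrm T}(\tilde w-w')\le W(w',w)-W(w',w^+)-\delta+e_1+e_2,$$
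where
$$e_1=t\rho^{\mathrm T}(\tilde z-z^+)-\tfrac12\|\tilde z-z^+\|^2,\qquad e_2=t\eta^{\mathrm T}(y^+-\tilde y)-\tau V(y^+,\tilde y).$$
By (2.7a),
$$e_1\le\tfrac12t^2\|\rho\|^2\le\tfrac1{16}\big(\|s\|^2+\tau\|d\|_y^2\big).$$
Put $b=t\eta/\tau$. By (2.7b) and (5.3),
$$\sum_i\tilde y_ib_i^2\le\frac{2t^2}{\tau^2}\|y\circ\eta\|_y^2\le\frac{\|s\|^2}{8\tau}\le\beta .$$
Lemma 1(b), applied at $\tilde y$, gives $e_2\le\|s\|^2/8$. Hence $e_1+e_2\le\delta/2$ by (5.3). ∎

**Lemma 3.** *Assume that*

(1) *a trial of Algorithm 1 with stepsize $t$ is rejected, with witness $v$;*

(2) *$z'\in X$, $\|z'-z\|\le\sqrt\tau$, and $E=J(u(z'))-B$.*

*Then $v\ne0$, and*
$$t\|E^{\mathrm T}v\|>\tfrac18\sqrt\tau\,\|v\|_y,\qquad t>\frac{\sqrt\tau}{16LR}.\tag{5.5}$$

**Proof.** As functions of $z$, the gradients $\nabla f(u(z))$ and $\nabla c_i(u(z))$ have Lipschitz constant $\hat L=La_k/A_k$. By (5.1), $t\hat L\le1/16$.

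*Case 1: (2.7a) fails, so $v=d$.* We have
$$\rho-E^{\mathrm T}d=\big[g(\tilde z,\tilde y)-g(z,\tilde y)\big]+\big[J(u(z))-J(u(z'))\big]^{\mathrm T}d .$$
The two terms have norms at most $2\hat L\|s\|$ and $\hat L\sqrt\tau\|d\|_y$. Consequently
$$t\|E^{\mathrm T}d\|>\tfrac14\big(\|s\|+\sqrt\tau\|d\|_y\big)-\tfrac18\|s\|-\tfrac1{16}\sqrt\tau\|d\|_y\ge\tfrac18\sqrt\tau\|d\|_y .$$

*Case 2: only (2.7b) fails, so $v=y\circ\eta$.* Then $s\ne0$, since $s=0$ implies $\eta=0$. By (5.3), the segment from $z$ to $\tilde z$ lies within $2\sqrt\tau$ of $z'$. Integrating the Jacobian of $\hat c$ along it shows that each entry of $\eta-Es$ has modulus at most $2\hat L\sqrt\tau\|s\|$. Since $v^{\mathrm T}\eta=\|v\|_y^2$,
$$t\|E^{\mathrm T}v\|\,\|s\|\ge tv^{\mathrm T}Es\ge t\|v\|_y^2-\tfrac18\sqrt\tau\|s\|\,\|v\|_1>\tfrac18\sqrt\tau\|s\|\,\|v\|_y .$$

This proves the first inequality in both cases, and its strictness gives $v\neq0$. The rows of $E$ have norm at most $2LR$, because both matrices defining $E$ belong to $\mathcal B$. The second inequality now follows from (5.2). ∎

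**Theorem 1.** *Assume* (i)–(iii) *of Section 5.1. Then Algorithm 2 terminates, and*

(1) *$x^T\in X$ and $p(x^T)-p^*\le\epsilon$;*

(2) *the number of evaluations is at most*
$$C\left(\sqrt{\frac{LR^2\log(2m)}{\epsilon}}+m\log^2\frac{4mH}{\epsilon}\right),\tag{5.6}$$
*where $C$ is an absolute constant.*

**Proof.** *Part 1* [Every iteration has $j\le4\Lambda$, and every stage is finite.]

By Lemma 3 with $z'=z$, sufficiently short trials are accepted. If $j\ge1$, the trial with stepsize $2t$ was rejected, so $t>\sqrt\tau/(32LR)$. By (5.1),
$$2^j=\bar t/t<32L\bar a\sqrt\Gamma\le24\sqrt{K}\le24\sqrt{H/\epsilon}.$$
It follows that $j\le4\Lambda$.

By (4.1), each iteration is of at least one of three types:

- (A) $j\ge1$;
- (B) it completes a stage;
- (C) its accepted trial has $\delta=\tau\beta/6$.

The stepsizes of type (A) are bounded away from zero, so a stage contains finitely many such iterations. Within a stage, $F$ is bounded on $X\times Y$ and the stepsizes add up to at most $a_k$. Summing (5.4) with $w'=w^0$ thus bounds $\sum\delta$. Hence there are also finitely many iterations of type (C).

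*Part 2* [For an accepted trial let $\tilde u=u(\tilde z)$ and $D=\sum_i\tilde y_iD_i(\tilde u)\ge0$. Then, summing over all iterations,
$$A_T\big(p(x^T)-p^*\big)+\sum tD+\tfrac12\sum\delta\le3R^2.\tag{5.7}$$
]

Consider stage $k$ and write $\tilde g=g(\tilde z,\tilde y)$. Convexity and the definition of $D_i$ give
$$\tilde g^{\mathrm T}(\tilde u-x^*)\ge\mathcal L(\tilde u,\tilde y)-\mathcal L(x^*,\tilde y)+D,$$
$$\tilde g^{\mathrm T}(\tilde u-x^{k-1})\ge\mathcal L(\tilde u,\tilde y)-\mathcal L(x^{k-1},\tilde y).$$
Now $\tilde z=\tilde u+(A_{k-1}/a_k)(\tilde u-x^{k-1})$ and $\mathcal L(x^*,\tilde y)\le p^*$. Therefore
$$\tilde g^{\mathrm T}(\tilde z-x^*)\ge\hat f(\tilde z)+\tilde y^{\mathrm T}\hat c(\tilde z)-p^*+D .$$
For $w'=(x^*,y')$ with any $y'\in Y_+$, this becomes
$$F(\tilde w)^{\mathrm T}(\tilde w-w')\ge\hat f(\tilde z)+y'^{\mathrm T}\hat c(\tilde z)-p^*+D .$$
By Jensen's inequality and Step 5,
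$$\sum_{\text{stage }k}t\big[\hat f(\tilde z)+y'^{\mathrm T}\hat c(\tilde z)\big]\ge A_k\mathcal L(x^k,y')-A_{k-1}\mathcal L(x^{k-1},y').$$
Summing (5.4) over the whole run, we obtain
$$A_T\big(\mathcal L(x^T,y')-p^*\big)+\sum tD+\tfrac12\sum\delta\le\tfrac12R^2+\tau V(y',y^0).\tag{5.8}$$

Let $\hat y\in Y$ attain the maximum in (2.2) at $x^T$. Choose $y'=(1-\theta)\hat y+\theta y^0$ with $\theta=\epsilon/(4H)$. Then
$$\mathcal L(x^T,y')\ge p(x^T)-2\theta H=p(x^T)-\epsilon/2 .$$
The entropy part of $V(y',y^0)$ is at most $\log(2m)+\frac12$. Since $y_i'/y_i^0\ge\theta$ and $\sum_iy_i'/y_i^0\le2m$, the barrier part is at most
$$\beta m\big(1+\log(1/\theta)\big)\le2 .$$
Hence $\tau V(y',y^0)\le\tau\Gamma=R^2$. As $A_T\epsilon/2=\frac32R^2$, (5.8) gives (5.7).

Each $x^k$ is a convex combination of points of $X$, so all three terms on the left of (5.7) are nonnegative. This proves conclusion (1), and also
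$$\sum tD\le3R^2,\qquad\sum\delta\le6R^2.\tag{5.9}$$

*Part 3* [The number of rejected trials is $O(T+m\Lambda^2)$.]

Let $J^*=J(x^*)$. Consider an iteration with $j\ge1$, and put $E=J(\tilde u)-B$ and $\chi=q^{\mathrm T}M^{-1}q$. Apply Lemma 3 to the rejected trial of stepsize $2t$, taking for $z'$ the accepted point $\tilde z$. This is allowed by (5.3). With (3.2) we get
$$\|E^{\mathrm T}q\|^2>\frac{256\,t\bar t}{\tau}\cdot\frac{\tau}{256\,t^2}=2^j\ge j.\tag{5.10}$$

The function minimized in (2.9) is a quadratic with second-order part $\|\cdot\|_{M^+}^2$. Minimizing column by column shows that its unconstrained minimum is $\|E^{\mathrm T}q\|^2/(1+\chi)$. Since $B^+$ minimizes it on a convex set containing $J^*$,
$$\frac{\|E^{\mathrm T}q\|^2}{1+\chi}+\|J^*-B^+\|_{M^+}^2\le\|J^*-B\|_M^2+\big\|(J^*-J(\tilde u))^{\mathrm T}q\big\|^2.\tag{5.11}$$
The last term is the price of nonlinearity. By (5.2), the inequality $y\le2\tilde y$, and (2.5), it is at most
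$$\|q\|_y^2\sum_iy_i\|\nabla c_i(\tilde u)-\nabla c_i(x^*)\|^2\le\frac{256\,t\bar a}{\tau}\cdot4LD .$$
By (5.9) and (5.1), its sum over all updates is at most
$$3072\,L\bar a\,\Gamma\le2304\sqrt{\Gamma K}\le288\,T.$$
Initially $\|J^*-B\|_M^2\le m$. Summing (5.11) and using (5.10) therefore gives
$$\sum\frac{j}{1+\chi}\le m+288\,T.\tag{5.12}$$

Each update multiplies $\det M$ by $1+\chi$. By (5.2) and (5.1), it increases the trace of $(LR)^2M$ by
$$(LR)^2\|q\|^2\le256(L\bar a)^2\Gamma\le144K .$$
There are at most $N_r$ updates. The arithmetic–geometric mean inequality, applied to the eigenvalues of the final matrix $(LR)^2M$, gives
$$\sum\log(1+\chi)\le m\log\Big(1+\frac{144KN_r}{m}\Big)\le\frac{N_r}{8\Lambda}+m\log(1+1152K\Lambda).\tag{5.13}$$
The last step uses
$$1+\frac{144KN_r}{m}\le\Big(1+\frac{N_r}{8m\Lambda}\Big)(1+1152K\Lambda).$$

Finally, $N_r=\sum j$. Since $\chi/(1+\chi)\le\log(1+\chi)$, Part 1 gives
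$$j\le\frac j{1+\chi}+4\Lambda\log(1+\chi).$$
Combining this with (5.12) and (5.13), we have
$$N_r\le2m+576\,T+8m\Lambda\log(1+1152K\Lambda).$$
The logarithm is $O(\Lambda)$ because $K\le H/\epsilon$.

*Part 4* [The bound (5.6) holds.]

There are at most $N_r$ iterations of type (A) and exactly $T$ of type (B). By (5.9), the number of type (C) is at most
$$\frac{36R^2}{\tau\beta}=36\,m\Gamma\Lambda\le108\,m\Lambda^2 .$$
Thus $N_a=O(T+m\Lambda^2)$, and (4.2) completes the proof. ∎

**Corollary 1.** *Assume that* (1.1) *is feasible with optimal value $f^*$, and that some $\lambda^*\ge0$ satisfies $f-\sum_i\lambda_i^*\phi_i\ge f^*$ on $X$. Then Algorithm 3 returns $x\in X$ with*
$$f(x)\le f^*+\epsilon,\qquad\phi_i(x)\ge-\epsilon,\quad i=1,\dots,m.$$
*It calls Algorithm 2 at most $2+\log_2(1+\|\lambda^*\|_1)$ times. Each call obeys* (5.6) *and has $1/\mu\le2(1+\|\lambda^*\|_1)$.*

**Proof.** Let $x$ be the output of a call, and let $\nu=\max(0,\max_i(-\phi_i(x)))$. Since $p^*\le f^*$, Theorem 1 gives $f(x)+\nu/\mu\le f^*+\epsilon$. Also $f(x)\ge f^*-\|\lambda^*\|_1\nu$. Hence $\nu\le\epsilon$ as soon as $1/\mu\ge1+\|\lambda^*\|_1$. ∎

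**Corollary 2.** *Assume, in addition to* (i)–(iii), *that*
$$p(x)-p^*\ge\tfrac\sigma2\operatorname{dist}(x,X^*)^2\quad\text{on }X,$$
*where $X^*$ is the set of minimizers and $\sigma>0$ is known. Take $H\ge\sigma R^2$. Then accuracy $\epsilon$ can be reached in*
$$O\Big(\big(\sqrt{(L/\sigma)\log(2m)}+m\Lambda^2\big)\log(2+\sigma R^2/\epsilon)\Big)$$
*evaluations.*

**Proof.** For $i=0,1,\dots$ let $R_i=2^{-i}R$ and $\epsilon_i=\max(\epsilon,\sigma R_i^2/8)$. Run Algorithm 2 with tolerance $\epsilon_i$, starting from the previous output (initially $x^0$), on the part of $X$ within $R_i$ of that point. Stop after the first run with $\epsilon_i=\epsilon$.

If this part of $X$ meets $X^*$ and $\epsilon_i>\epsilon$, the new output is within $R_i/2$ of $X^*$. By induction the set used in every run meets $X^*$. Each run has $LR_i^2/\epsilon_i\le8L/\sigma$, so Theorem 1 gives the stated count. ∎

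## 6. A lower bound

**Theorem 2.** *Assume that $m\ge4$, $LR^2\ge\epsilon$, $Y$ satisfies* (2.3), *and $H\ge LR^2+3m^3\epsilon$. Let $X$ be the ball of radius $R$ about $x^0=0$, in sufficiently high dimension. Any deterministic method that finds a point of $X$ with $p(x)-p^*\le\epsilon$, for all data satisfying Section 5.1, needs in the worst case at least*
$$C'\big(m+\sqrt{LR^2/\epsilon}\big)$$
*evaluations. Here $C'>0$ is an absolute constant.*

**Proof.** *Part 1* [The term $\sqrt{LR^2/\epsilon}$.]

Take $c=0$. We use the classical bound of Nemirovski and Yudin [12]. For every deterministic method making $N$ evaluations of $f$ and $\nabla f$, in sufficiently high dimension, some convex $f$ with $L$-Lipschitz gradient forces an error on $X$ of at least an absolute multiple of $LR^2/(N+1)^2$.

*Part 2* [At least $k=\lfloor m/4\rfloor$ evaluations are needed.]

We use a chain of linear equations with adversarial rotations, in the manner of [14]. Let $P$ be $n\times k$ and $Q$ be $2k\times k$, both with orthonormal columns. Put $\xi_0=R/\sqrt k$, and for $l=1,\dots,k$ put
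$$\xi_l=P_l^{\mathrm T}x,\qquad r_l=\xi_l-\xi_{l-1}.$$
Let $f=0$, $G=m^3\epsilon/R$, and $c(x)=G\,(Qr,-Qr,0)\in\mathbf R^m$.

On $X$ we have $|c_i|\le3GR\le H$. Also $p\ge0$, and $p$ vanishes at $\xi_0\sum_lP_l\in X$, so $p^*=0$. If $\xi_k=0$, then $|\sum_lr_l|=R/\sqrt k$, so $\|r\|\ge R/k$. In that case (2.3) gives
$$p(x)\ge\frac{G\|Qr\|_\infty}{2m}\ge\frac{GR}{2mk\sqrt{2k}}>\epsilon.\tag{6.1}$$

Let the $j$th evaluation be requested at $(x^j,v^j)$. Let $b^j\in\mathbf R^{2k}$ be the first block of $v^j$ minus the second. On receiving this request, choose the columns $P_j$ and $Q_j$ so that
$$P_j\perp x^1,\dots,x^j,\qquad Q_j\perp b^1,\dots,b^j,$$
and so that each is orthogonal to its predecessors. This imposes at most $2k-1$ conditions on each, and is possible when $n\ge2k$.

Later columns will obey the same rule. Thus $r_l(x^j)=0$ for $l>j$, and
$$J^{\mathrm T}v^j=G\sum_{l<j}(Q_l^{\mathrm T}b^j)(P_l-P_{l-1}),\qquad P_0=0 .$$
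The answer therefore depends only on columns already chosen.

If the method stops after fewer than $k$ evaluations, choose the remaining columns orthogonal to all requests, with $P_k$ also orthogonal to the output. The output then has $\xi_k=0$, and (6.1) shows that it fails.

Since $k\ge\max(1,m/8)$, the larger of the two lower bounds gives the theorem. ∎

## 7. Concluding remarks

Theorems 1 and 2 determine the deterministic evaluation complexity of the convex penalty problem in high dimension, in the range of Theorem 2. Up to logarithmic factors it is $m+\sqrt{LR^2/\epsilon}$. The lower bound uses only linear constraints, so in this measure smooth convex constraints cost essentially no more than linear ones.

The saving is relevant when the constraints share an expensive computation, so that a Jacobian costs many adjoint sweeps. If each constraint is computed independently, one evaluation already costs about as much as a Jacobian. We have not bounded the arithmetic in the auxiliary problems or tested the method numerically.

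We do not know whether the factor $\sqrt{\log(2m)}$ is necessary, or whether the logarithmic dependence on $H$ can be removed.
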